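# Learning Closed Recursive Clauses by Elimination: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen (1995a) proved that a constant-depth determinate clause with a constant number of closed recursive literals can be identified in polynomial time from equivalence queries. He also proved that a base clause can be identified along with it, given a "basecase" oracle. We give a short proof of both results. Each such clause defines the intersection of the concepts defined by some clauses of constant size, all with the same recursive literals. There are only polynomially many clauses of that size, so the learner can list them and cross out those that reject a counterexample. The proof needs no bottom clause, forced simulation, bound on proof depth, or special interpreter, and it treats all arities of recursion at once.

## 1. Introduction

A basic question in inductive logic programming is which recursive programs can be learned efficiently from examples. Cohen (1995a) gave a positive answer for one function-free determinate clause of constant depth with at most $k$ closed recursive literals. He extended it to programs that also have a nonrecursive base clause, provided the learner may ask whether that clause covers an instance. His negative results (Cohen, 1995b) indicate that these classes cannot be enlarged much.

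The difficulty with recursion is that a body literal may be true at the initial goal and false at a later one. Cohen deals with this by *forced simulation*. He builds a most specific clause, runs it on an example, and edits it while it runs. He must then show that the outcome is the unique largest subclause covering the example, and that the run can be kept short.

In this paper no clause is edited while it runs. To test a literal, we form a small recursive clause from that literal, the recursive literals, and the literals needed to bind their variables. We then ask whether the small clause covers the example. It has constant size, so brute force gives the answer. One induction shows that these separate tests determine the behavior of the whole clause. Learning thereby reduces to Valiant's (1984) elimination algorithm for conjunctions.

Section 2 gives the definitions. Section 3 proves the two lemmas on which the argument rests. Section 4 uses them to learn one clause, and Section 5 adds the base clause. We close with a discussion of related work.

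## 2. Background

We work in the setting of Cohen (1995a). Throughout, $a\ge 1$, $d$ and $k$ are constants, and all predicates have arity at most $a$.

### 2.1 Logic Programs

A *clause* $A\leftarrow B_1\wedge\dots\wedge B_r$ has an ordered body. The arguments of its literals are variables, not necessarily distinct. (If a body literal is repeated, the later copy is redundant and may be dropped.) All our clauses have the same head predicate $p$. A body literal is *recursive* if its predicate is $p$.

A *database* $DB$ is a finite set of ground facts. An *instance* is a pair $e=(f,D)$ consisting of a ground fact $f$ and a finite set $D$ of ground facts. A program $P$ *covers* $e$ if $DB\wedge D\wedge P\vdash f$.

Equivalently, $f$ has a *derivation*. This is a finite tree of ground facts with root $f$, in which each node either is a leaf belonging to $DB\cup D$, or is the head of a ground instance of a clause of $P$ whose body facts are its children. In a derivation, nonrecursive literals are always matched to facts of $DB\cup D$. Coverage does not depend on the order of a clause body, and it is preserved when $D$ is enlarged.

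### 2.2 Restrictions on Logic Programs

The *origin* of a variable in a clause is the head if the variable occurs there. Otherwise it is the first body literal containing the variable. The *outputs* of a body literal are the variables that originate in it, and its other variables are its *inputs*. A clause is *closed* if no recursive literal has an output.

Variables of the head have *depth* $0$. The *level* of a body literal is the greatest depth of its inputs, or $0$ if it has none. The outputs of a literal of level $\ell$ have depth $\ell+1$. The depth of a clause is the greatest depth of its variables.

The *mode* of a body literal consists of its predicate and a sign for each argument position: $+$ for an input and $-$ for an output. A *declaration* $Dec$ specifies the head predicate $p$, its arity, and a finite set $R$ of modes. A clause *satisfies* $Dec$ if it has that head predicate and all its modes lie in $R$.

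The facts of $DB$ and $D$ are drawn from a fixed set $\mathcal F$. We assume that $Dec$ is *determinate*: for each mode in $R$, two facts of $\mathcal F$ that have its predicate and agree in its $+$ positions are equal.

Let $\mathcal L_k$ be the set of closed clauses of depth at most $d$ that satisfy $Dec$ and have at most $k$ recursive literals. In particular, $\mathcal L_0$ consists of nonrecursive clauses. Modes and depths are determined by origins. Hence deleting or reordering literals keeps a clause in $\mathcal L_k$, as long as every remaining variable keeps its origin.

### 2.3 A Model of Learnability

The learner receives $DB$ and $Dec$, and must find a program that covers the same instances as an unknown target. An *equivalence query* proposes a hypothesis, which must belong to the target language. The answer is either "yes" or a *counterexample*, an arbitrary instance covered by exactly one of the hypothesis and the target. If the target has a nonrecursive base clause, a *basecase query* asks whether that clause alone covers a given instance.

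A language is *uniformly polynomially identifiable* if one algorithm, for all $DB$ and $Dec$, always finds an equivalent program and obeys the following time bound. At every moment, the time used is polynomial in the sizes of $DB$, $Dec$, the target, and the largest counterexample so far.

## 3. Slicing a Recursive Clause

We will apply determinacy only to nonrecursive literals. Everything in this section therefore remains true if $D$ contains arbitrary $p$-facts, whether or not they lie in $\mathcal F$. Section 5 uses this freedom.

### 3.1 A Clause Is the Intersection of Its Slices

A *slice* of $C\in\mathcal L_k$ is a clause obtained by deleting nonrecursive body literals in such a way that every remaining variable keeps its origin. A slice belongs to $\mathcal L_k$ and contains all the recursive literals of $C$.

**Lemma 1** *Let $C_1,\dots,C_m$, with $m\ge1$, be slices of $C\in\mathcal L_k$ that together contain every body literal of $C$. Then $C$ covers an instance if and only if every $C_i$ covers it.*

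**Proof:** A derivation using $C$ can be pruned to one using $C_i$, which proves one direction.

For the other, fix $D$, and suppose that a fact $g$ can be derived using each $C_i$. We derive $g$ using $C$, by induction on the least height of a derivation of $g$ using $C_1$. If $g\in DB\cup D$ there is nothing to prove. Otherwise, for each $i$, let $\sigma_i$ be the ground substitution applied at the root of a least-height derivation of $g$ using $C_i$.

We claim that any two of these substitutions, $\sigma_i$ and $\sigma_j$, agree on the variables common to $C_i$ and $C_j$. If not, choose a common variable on which they differ and whose origin in $C$ is as early as possible. This origin is not the head, which both substitutions map to $g$. So it is a body literal $B$. It lies in both slices, and it is nonrecursive because it has an output. The inputs of $B$ have earlier origins, so $\sigma_i$ and $\sigma_j$ agree on them. Since $B\sigma_i$ and $B\sigma_j$ lie in $DB\cup D$, determinacy gives $B\sigma_i=B\sigma_j$, a contradiction.

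The $\sigma_i$ thus combine into one substitution $\sigma$. It maps the head of $C$ to $g$ and maps every nonrecursive literal of $C$ into $DB\cup D$. A recursive literal $L$ lies in every slice, so $L\sigma=L\sigma_i$ can be derived using each $C_i$, and using $C_1$ with smaller height than $g$. By induction, $L\sigma$ can be derived using $C$. Hence so can $g$. ∎

The lemma also lets us write certain intersections as single clauses. An *extension* of $K\in\mathcal L_k$ is a clause $K\wedge E\in\mathcal L_k$ formed by appending a possibly empty sequence $E$ of nonrecursive literals to the body of $K$.

Let $S=\{K\wedge E_1,\dots,K\wedge E_m\}$ be a nonempty set of extensions of $K$. Rename the variables outside $K$ so that no two $E_i$ share any of them, and put

$$JOIN_K(S)=K\wedge E_1\wedge\dots\wedge E_m .$$

Every variable has the same origin here as in the extension it came from. So the join belongs to $\mathcal L_k$, and each $K\wedge E_i$ is a slice of it. By Lemma 1,

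$$JOIN_K(S)\text{ covers }e\iff\text{every member of }S\text{ covers }e. \tag{1}$$

### 3.2 Small Slices Suffice

Define the constants

$$s=1+a+\dots+a^d,\qquad c=(k+1)s,\qquad v=a(c+1).$$

Call a clause of $\mathcal L_k$ *small* if it has at most $c$ body literals and its variables are among $X_1,\dots,X_v$.

Let $M$ be the number of small clauses. Such a clause is specified by at most $c$ predicates from $R$ and by a variable for each of at most $v$ argument positions. Hence $M\le(|R|+1)^c\,v^v$, and the small clauses can be listed in polynomial time.

Whether a small clause covers $(f,D)$ can also be decided in polynomial time. In a closed clause, every variable occurs in the head or in a nonrecursive literal. So a derivation of $f$ mentions only constants of $f$, $DB$ and $D$. A small clause has polynomially many ground instances over these constants, since it has at most $v$ variables. We apply these ground instances, starting from $DB\cup D$, until no new fact appears.

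**Lemma 2** *For every $C\in\mathcal L_k$ there are a small clause $K$ and a nonempty set $T$ of small extensions of $K$ such that $C$ covers an instance if and only if every member of $T$ covers it. If $C$ is nonrecursive, so is $K$.*

**Proof:** Define the *support* of a body literal $B$ to consist of $B$ and the supports of those body literals in which its inputs originate. There are at most $a$ such literals, and each has a lower level than $B$. By induction, the support of a literal of level $\ell$ has at most $1+a+\dots+a^\ell$ members. Since $\ell\le d$, every support has at most $s$ members.

Let $K$ be the slice of $C$ whose body is the union of the supports of the recursive literals. It has at most $ks$ body literals, and none if $C$ is nonrecursive.

Move the literals of $K$ to the front of the body of $C$, preserving the order within $K$ and within the rest. No origin changes: a variable occurring in $K$ originates in $K$, and any other variable occurs only in the rest. We may therefore assume that $C=K\wedge E$.

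Let $T$ contain $K$ and, for each literal $B$ of $E$, the slice made up of $K$ and the support of $B$. These are extensions of $K$ with at most $ks+s=c$ body literals. Together they contain all of $C$, so Lemma 1 gives the required equivalence.

Finally, each of these clauses has at most $v$ variables. Rename the variables of $K$ into $X_1,\dots,X_v$, and then rename the remaining variables separately in each member of $T$. This makes all the clauses small and does not change what they cover. ∎

> **Example.** The following is adapted from Cohen (1995a, Section 4.1). Here *components(L,H,T)* says that the list *L* has head *H* and tail *T*. Let $K$ be
>
> append(Xs,Ys,Zs) ← components(Xs,X,Xs1) ∧ components(Zs,X,Zs1) ∧ append(Xs1,Ys,Zs1),
>
> and let $C$ be $K$ ∧ odd(X) ∧ components(Ys,Y,Ys1) ∧ null(Ys1). Up to renaming, the set $T$ consists of $K$ and the three clauses
>
> - $K$ ∧ odd(X),
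> - $K$ ∧ components(Ys,Y,Ys1),
> - $K$ ∧ components(Ys,Y,Ys1) ∧ null(Ys1).
>
> Take the instance describing *append([1,2],[3],[1,2,3])*, with the fact *append([],[3],[3])* included in $D$. The literal *odd(X)* is true at the initial goal. Nevertheless the clause $K$ ∧ odd(X) rejects the instance, since its recursive call binds *X* to 2. The other members of $T$ cover the instance. Thus ordinary coverage tests single out the offending literal.

## 4. Learning a Closed Recursive Clause

The algorithm in Figure 1 tries each small clause $K$ in turn. For each one, it learns a conjunction of small extensions of $K$ by elimination.

```
begin algorithm Sift1(DB, Dec):
    for each small clause K do
        S ← the set of all small extensions of K
        repeat
            ask an equivalence query for JOIN_K(S)
            if the answer is "yes" then return JOIN_K(S)
            let e be the counterexample
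            delete from S every clause that does not cover e
        until S is empty or this round deleted nothing
    endfor
end
```

Figure 1: Learning one clause by elimination

**Theorem 3** *For all constants $a$, $d$ and $k$, the language $\mathcal L_k$ is uniformly polynomially identifiable from equivalence queries.*

**Proof:** The set $S$ initially contains $K$, so it is nonempty at every query. Every hypothesis is therefore defined and lies in $\mathcal L_k$.

**Efficiency.** There are $M$ choices of $K$. For each choice, $S$ starts with at most $M$ members, and it shrinks in every round but the last. Hence there are at most $M^2$ queries. A round forms one join and runs at most $M$ coverage tests on small clauses, which takes polynomial time.

**Correctness.** The algorithm returns a hypothesis only after the answer "yes". Let $C$ be the target, and take $K$ and $T$ from Lemma 2. We show that the algorithm returns while trying this $K$, if it has not done so earlier.

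Initially $T\subseteq S$. While this inclusion holds, (1) shows that $C$ covers every instance covered by the hypothesis. Any counterexample $e$ is therefore covered by $C$ and not by the hypothesis. Since $C$ covers $e$, no member of $T$ is deleted. Since the hypothesis does not cover $e$, (1) shows that some member of $S$ is deleted.

Thus $T\subseteq S$ persists, $S$ never becomes empty, and every counterexample causes a deletion. The loop can end only with the answer "yes". ∎

This is Theorem 7 of Cohen (1995a), on the family $d$-Depth-$k$-Rec. The cases $k=0$ and $k=1$ give his results for nonrecursive and linear recursive clauses. We have not assumed an equality predicate or a unique mode for each predicate.

## 5. Learning Recursive and Base Clauses Together

Now let the target be a program $(C,C')$ with $C\in\mathcal L_k$ and $C'\in\mathcal L_0$. The basecase oracle lets us turn the consequences of $C'$ into ordinary facts.

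For an instance $e=(f,D)$, let $G(e)$ be the set of all $p$-facts over the constants of $f$, $DB$ and $D$. It has polynomial size. For any $H'\in\mathcal L_0$, put

$$Base(H',e)=\{g\in G(e): H'\text{ covers }(g,D)\}.$$

Then, for any $H\in\mathcal L_k$,

$$(H,H')\text{ covers }e\iff H\text{ covers }\bigl(f,\;D\cup Base(H',e)\bigr). \tag{2}$$

Indeed, take a derivation of $f$ using $(H,H')$. A node at which $H'$ is applied has all its children in $DB\cup D$, and it mentions only constants of $f$, $DB$ and $D$. So it belongs to $Base(H',e)$ and can be made a leaf. Conversely, a leaf from $Base(H',e)$ can be replaced by its derivation using $H'$.

The algorithm in Figure 2 runs two eliminations side by side.

```
begin algorithm Sift2(DB, Dec):
    for each pair K, K' of small clauses with K' nonrecursive do
        S  ← the set of all small extensions of K
        S' ← the set of all small extensions of K'
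        repeat
            H ← JOIN_K(S);  H' ← JOIN_K'(S')
            ask an equivalence query for (H, H')
            if the answer is "yes" then return (H, H')
            let e = (f, D) be the counterexample
            Q ← {g in G(e) : the basecase oracle accepts (g, D)}
            delete from S every clause that does not cover (f, D ∪ Q)
            delete from S' every clause that rejects (g, D) for some g in Q
        until S or S' is empty, or this round deleted nothing
    endfor
end
```

Figure 2: Learning a two-clause program by elimination

**Theorem 4** *For all constants $a$, $d$ and $k$, the programs $(C,C')$ with $C\in\mathcal L_k$ and $C'\in\mathcal L_0$ are uniformly polynomially identifiable from equivalence and basecase queries.*

**Proof:** As before, $S$ and $S'$ are nonempty at every query. We have $H\in\mathcal L_k$ and $H'\in\mathcal L_0$, so every hypothesis lies in the target language.

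**Efficiency.** There are at most $M^2$ pairs $K,K'$, and at most $2M$ rounds for each pair. A round makes one equivalence query, at most $|G(e)|$ basecase queries, and at most $M(1+|G(e)|)$ coverage tests on small clauses.

**Correctness.** Apply Lemma 2 to $C$ and to $C'$, obtaining $K,T$ and $K',T'$. Suppose the algorithm reaches this pair $K,K'$. Initially $T\subseteq S$ and $T'\subseteq S'$. Consider a round in which these inclusions hold and a counterexample $e$ is received.

By (1), $C$ covers everything that $H$ covers, and $C'$ covers everything that $H'$ covers. In particular,

$$Base(H',e)\subseteq Base(C',e)=Q.$$

By (2), the target would cover $e$ if the hypothesis did. So $e$ is covered by the target and not by the hypothesis.

By (2) again, $C$ covers $(f,D\cup Q)$, so no member of $T$ is deleted. No member of $T'$ is deleted either, since $C'$ covers $(g,D)$ for every $g\in Q$.

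Suppose nothing at all were deleted. Then (1) would show that $H$ covers $(f,D\cup Q)$ and that $Base(H',e)=Q$. By (2), the hypothesis would cover $e$, which it does not.

So both inclusions persist, and every counterexample causes a deletion. The loop can end only with the answer "yes". ∎

This is Proposition 9 of Cohen (1995a), on his largest family, $kd$-MaxRecLang. The case $k=1$ is his Theorem 8.

A polynomial-time equivalence-query learner whose hypotheses can be evaluated in polynomial time can be converted into a pac-learner (Angluin, 1988). Our hypotheses can be so evaluated, by (1) and (2). Both languages are therefore pac-learnable, the second with the help of the basecase oracle.

## 6. Related Work

Theorems 3 and 4 are due to Cohen (1995a), building on Cohen (1993). We know of no proof other than by forced simulation. We have kept his outer strategy, which is to enumerate the recursive structure, start from a very specific hypothesis, and abandon a choice when it fails. Our supports also come from his "supports" relation between literals.

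The difference lies in the rest of the argument. His proof has the following further components:

- the construction of a bottom clause, and a proof that every target is equivalent to one of its subclauses (Theorem 1 and Appendix A there);
- maximality theorems for nonrecursive and recursive forced simulation (Lemma 3 and Theorem 4), together with a bound on proof depth;
- a translation that introduces an equality predicate and unique modes, and later removes them (Section 5.1);
- a forced simulation that records visited goals, needed to keep $k$-ary recursion polynomial (Section 5.3);
- a further simulation procedure for two-clause programs (Section 5.4).

The last two cases are argued informally there. Lemmas 1 and 2 and equation (2) take the place of all five components. The price is brute-force enumeration and evaluation, so our algorithms are not meant for practical use. We also do not pursue his informal extension to non-ground background knowledge (Section 5.2 there).

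Decomposing a *nonrecursive* determinate clause is an established idea. Džeroski, Muggleton and Russell (1992) reduced the learning of such clauses, introduced by Muggleton and Feng (1992), to propositional learning. Closest to our Lemma 2 is the work of Cohen (1994). He showed that nonrecursive clauses of constant "locality" are pac-learnable, and that they can express every nonrecursive constant-depth determinate clause. The idea of giving each literal its own bounded copy of the literals it depends on comes from that work.

Locality alone does not suffice under recursion, since even one linear recursive clause of constant locality is cryptographically hard to learn (Cohen, 1995b). What we add is Lemma 1. For determinate clauses the decomposition survives recursion, provided that every piece keeps the recursive literals and is evaluated as a recursive program in its own right.

The elimination loop is Valiant's (1984) algorithm for bounded CNF, in the equivalence-query form given by Angluin (1988). It is closely related to the closure algorithm for intersection-closed classes (Helmbold, Sloan, & Warmuth, 1990). The word "slice" is borrowed from Weiser (1984).

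## 7. Conclusions

Once its recursive literals and their supports are fixed, a closed recursive determinate clause is a conjunction of tests, each of which is itself a recursive clause of constant size. Determinacy and closedness make the separate tests agree on their shared variables and on their subgoals. The bounds on arity, depth, and the number of recursive literals make the tests small. Cohen's learnability results then follow from the classical algorithm for learning conjunctions.

## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2*(4), 319–342.

Cohen, W. W. (1993). Pac-learning a restricted class of recursive logic programs. In *Proceedings of AAAI-93*.

Cohen, W. W. (1994). Pac-learning nondeterminate clauses. In *Proceedings of AAAI-94*, 676–681.

Cohen, W. W. (1995a). Pac-learning recursive logic programs: Efficient algorithms. *Journal of Artificial Intelligence Research, 2*, 501–539. arXiv:cs/9505104.

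Cohen, W. W. (1995b). Pac-learning recursive logic programs: Negative results. *Journal of Artificial Intelligence Research, 2*, 541–573. arXiv:cs/9505105.

Džeroski, S., Muggleton, S., & Russell, S. (1992). PAC-learnability of determinate logic programs. In *Proceedings of the Fifth Annual Workshop on Computational Learning Theory*.

Helmbold, D., Sloan, R., & Warmuth, M. K. (1990). Learning nested differences of intersection-closed concept classes. *Machine Learning, 5*(2), 165–196.

Muggleton, S., & Feng, C. (1992). Efficient induction of logic programs. In *Inductive Logic Programming*. Academic Press.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM, 27*(11), 1134–1142.

Weiser, M. (1984). Program slicing. *IEEE Transactions on Software Engineering, SE-10*(4), 352–357.
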